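# THE PRICE OF ACTION INFLUENCE: SHARP REGRET BOUNDS FOR ALMOST EXOGENOUS MDPS

Claude

*Autonomous unpublished manuscript*

## Abstract

In an almost exogenous Markov decision process, an action $a$ can move the law of the next external input by $\varepsilon|a|$ in $\ell_1$. Existing regret bounds have a statistical term of order $\sqrt K$ and an impact term of order $\varepsilon K$, where $K$ is the number of episodes. We determine the worst-case order of the first and the constant of the second. Let $H$ be the horizon and let $W$ be the largest value of $\sum_h(H-h)|a_h|$ allowed by the action budget. For a $d$-dimensional linear-mixture reference kernel, an algorithm that does not know $\varepsilon$ has regret
$$\tfrac32\,\varepsilon WK+\widetilde O\big(H\sqrt{dK}\big).$$
This improves the known statistical term by a factor $\sqrt{dH}$ and removes a factor $\sqrt d$ from the impact term. We show that no learner can improve the constant $3/2$, although the constant $1$ is attainable when the reference kernel is known. In the tabular case, a polynomial-time algorithm attains every constant above $3/2$.

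## 1 Introduction

In inventory control and trade execution, most randomness comes from inputs such as demand or prices. When those inputs ignore the learner, one observed input sequence can be used to evaluate every policy. This is the reason exogenous MDPs (Exo-MDPs) admit regret bounds that do not grow with the endogenous state and action spaces (Wan et al., 2024; Liang et al., 2026).

The paper *Almost Exogenous* (Anonymous, 2026), cited below as [AE], lets each action perturb the input kernel by at most $\varepsilon|a|$. Actions have a per-step cap $a_{\max}$ and a total budget $\bar X$. Its main theorems bound regret by $\widetilde O(\sqrt K)+\widetilde O(\varepsilon K)$, both for $S$ exogenous states and for linear mixtures.

The second term eventually dominates, so its coefficient is the learner's long-run loss per episode. In [AE] this coefficient can exceed the natural scale $\varepsilon\bar XH$ by a factor $H$, $\log(KH)$ or $\sqrt d$, depending on the theorem. The lower bounds there cover particular planners only. We therefore ask:

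*What is the smallest price for action influence that any learner can guarantee, and is it compatible with the optimal statistical rate?*

The answer is expressed through $W=\sum_{h=1}^{H-1}\min\{ha_{\max},\bar X\}$, which is at most $\min\{\bar XH,\ a_{\max}H^2/2\}$.

| Result | Leading statistical term, up to logarithms | Coefficient of $\varepsilon K$ | Uses $\varepsilon$ |
|---|---|---|---|
| [AE, Theorem 1] | $S\sqrt{H^3K}$ | $\bar XH+a_{\max}H^2/2$ | yes |
| [AE, Theorem PTO] | $S\sqrt{H^3K}$ | $2\bar XH+a_{\max}H^2/2$ | no |
| [AE, Theorem 2] | $S\sqrt{H^3K}$ | $(2+\ln KH)\bar XH$ | yes |
| [AE, Theorem 5] | $(d+B_\theta\sqrt d)\sqrt{H^3K}$ | $\bar XH+\widetilde O(\sqrt{d\,a_{\max}\bar XH^3})$ | yes |
| **Theorem 1** (polynomial time, fixed $\kappa$) | $S\sqrt{H^3K}$ | $(\frac32+10\kappa)W$ | no |
| **Theorem 4** | $H\sqrt{dK}$; tabular: $HS\sqrt K$ | $\frac32W$ | no |

Here $B_\theta$ is the bound on the parameter norm assumed in [AE].

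**Optimal upper bound.** Theorem 4 is our main result. It runs exponential weights over reference models with a new symmetric gain estimator, and it covers the tabular, cap-free and linear-mixture settings together.

**Lower bounds for all learners.** Theorem 2 shows that $3/2$ cannot be lowered. Theorem 3 shows that the statistical term is optimal up to logarithms.

**The sharp constant in polynomial time.** Theorem 1 approaches $3/2$ in the tabular case with one value iteration per episode. It replaces empirical means by interquartile means.

## 2 Related Work

**Learning with exogenous structure.** The closest work is [AE], from which we take the model, the volume-weighted simulation argument and the sign-vector concentration argument. Replay of input sequences is standard (Sinclair et al., 2023). For observed i.i.d. inputs of effective dimension $r$, the revised version of Wan et al. (2024) gives the rate $\widetilde\Theta(H\sqrt{rK})$. For stage-dependent Markov inputs, Liang et al. (2026) obtain $\widetilde O(H^2S\sqrt K)$. Maran et al. (2026) obtain $\widetilde O(H^2\sqrt{SK}+H^3S^2)$, which has a better leading dependence on $S$ but hides logarithms of the endogenous state and action counts. Pla et al. (2026) give PAC bounds for i.i.d. contexts. These bounds concern $\varepsilon=0$.

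**Decision-dependent dynamics and misspecification.** Farina & Perdomo (2026) and Mandal (2026) study stable mixtures when the data respond to the deployed model. Our comparator is instead the true optimal policy. In misspecified linear bandits, a $\sqrt d$ amplification of the error is unavoidable in general (Du et al., 2020; Lattimore et al., 2020). We borrow their use of nearly orthogonal vectors for lower bounds. Li & Yang (2024) analyze value-targeted regression under misspecification, on which [AE, Theorem 5] builds.

**Sharp factors and estimator design.** Naor & Oleszkiewicz (2019, Theorem 1.2) prove that independent $L_1$-valued random vectors satisfy
$$\inf_z\mathbb E\big[\|X-z\|_1+\|Y-z\|_1\big]\le2\,\mathbb E\|X-Y\|_1,$$
and that $2$ is sharp. Our Lemmas 7 and 10 are explicit relatives of this inequality, designed for sequential use and proved directly. Bousquet et al. (2019) identify a sharp factor $2$ in density estimation. Our exponential-weights scheme is related to Feel-Good Thompson sampling (Zhang, 2022) and exploration by optimisation (Lattimore & Szepesvári, 2020). Splitting samples according to a test function, as in Section 4, is familiar from multicalibration (Hébert-Johnson et al., 2018).

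## 3 Setting

We use the model of [AE]. There are $K$ episodes of length $H\ge2$, all starting from the same state $s_1$. A state $(x,\xi)$ has an endogenous part $x$ and an exogenous part $\xi\in\Xi$, both observed. Actions are scalars. Rewards $r_h(x,a,\xi)\in[0,1]$ and maps $f_h$ are known, and
$$\xi_{h+1}\sim P_\varepsilon(\cdot\mid\xi_h,x_h,a_h),\qquad x_{h+1}=f_h(x_h,a_h,\xi_{h+1}).$$

**Assumption A2 (Bounded action influence).** An unknown reference kernel $P_0$ satisfies $\|P_\varepsilon(\cdot\mid\xi,x,a)-P_0(\cdot\mid\xi)\|_1\le\varepsilon|a|$ for all $(\xi,x,a)$.

**Assumption A3 (Action budget).** On every path, $\sum_h|a_h|\le\bar X$ and $|a_h|\le a_{\max}$.

We take $0<a_{\max}\le\bar X$. The cap-free case is $a_{\max}=\bar X$. Exchanging the order of summation gives
$$\sum_{h=1}^H(H-h)|a_h|\le W:=\sum_{h=1}^{H-1}\min\{ha_{\max},\bar X\},\qquad W\ge(H-1)a_{\max}.\tag{1}$$

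**Admissibility.** Known sets $\mathcal A_h(x,\xi)$ enforce A3 and any other constraints of the instance. They remain nonempty along every sequence of exogenous states. All policies and maxima respect these sets. On infinite spaces we assume that all objects are measurable and that Bellman maxima have measurable maximizers.

**Policies, values, and regret.** Let $V^\pi_\varepsilon$ be the value of $\pi$ from $s_1$ under $P_\varepsilon$, and let $V^\star_\varepsilon$ be the optimal value. For an action-independent kernel $P$, let $V_P^\star$ be the optimal value under $P$. The learner selects a Markov policy $\pi_k$ before episode $k$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^\star_\varepsilon-V^{\pi_k}_\varepsilon\big).$$
A *trace* is a sequence $\tau=(\xi_1,\dots,\xi_H)$. We write $\mathbb E_{\varepsilon,\pi}$ for expectation when $\pi$ is played under $P_\varepsilon$, and $\mathbb E_P$ when the trace is a Markov chain with kernel $P$.

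**Assumption A1L (Linear-mixture reference kernel).** $P_0(d\xi'\mid\xi)=\langle\phi(\xi',\xi),\theta^\star\rangle\,\nu(d\xi')$ for known $\phi,\nu$ and some $\theta^\star\in\mathbb R^d$.

We do not need the norm bounds that [AE] includes in A1L. Every kernel on $S$ states satisfies A1L with $d=S^2$.

## 4 Tabular near-exogenous learning

Let $|\Xi|=S$ and fix $\kappa\in(0,\frac14]$. A pooled mean mixes data from large and small actions. It also hides any correlation between the perturbation and the learner's continuation value. The estimator below addresses both problems.

**Estimator and confidence radius.** Put $J=1+\lceil\ln(H/\kappa)/\ln(1+\kappa)\rceil$. Let $u(a)$ be the smallest of the numbers $a_{\max}(1+\kappa)^{-j}$, $0\le j<J$, that is at least $|a|$. Then $u(a)\le(1+\kappa)|a|+\kappa a_{\max}/H$, so (1) gives
$$\sum_h(H-h)u(a_h)\le(1+2\kappa)W.\tag{2}$$

A transition from $\xi$ under action $a$ belongs to the *cell* $(\xi,u(a))$. Each cell collects data in successive blocks. It stores its current block index $e$, initially $0$, and for each $y\in\Xi$ a probability measure $\mu_y$ on $[0,1]$, initially $\delta_0$. The atoms of $\mu_y$ are estimates of the probability of moving to $y$. Set
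$$M_e=H^2(1+\kappa^2)^e,\qquad\Lambda=\ln\frac{4^SSJK}{\delta},\qquad\sigma_e=\sqrt{\frac{2H\Lambda}{M_e}}+\frac{H^2}{M_e}.$$
For $F,G\in[0,1]$ define
$$\chi(F)=\operatorname{clip}_{[0,1]}(2F-\tfrac12),\qquad\ell(F,G)=\chi(F)(1-G)+(1-\chi(F))G.$$
With $F_y(\zeta)=\mu_y((\zeta,1])$, the cell's forecast and penalty are
$$z_y=\int_0^1\chi(F_y)\,d\zeta,\qquad\beta=\sum_y\int_0^1\ell(F_y,F_y)\,d\zeta.$$
Thus $z_y$ is the interquartile mean of $\mu_y$, and $\beta\ge0$ measures dispersion. The vector $z$ need not sum to one.

**Algorithm (Exo-IQVI).** Each episode has three steps.

1. *Plan.* Put $\overline V_{H+1}=0$ and $\omega_h=(H-h)/2$. For $h=H,\dots,1$ and each feasible $(x,\xi,a)$, define $v\in[-1,1]^\Xi$ by $\overline V_{h+1}(f_h(x,a,y),y)=\omega_h(1+v(y))$, with $v=0$ when $h=H$. Using the cell $(\xi,u(a))$, compute
$$U_h(x,\xi,a)=r_h(x,a,\xi)+\omega_h\big(1+\langle z,v\rangle-\beta+4\sigma_e\big),\qquad\overline V_h=\operatorname{clip}_{[0,H-h+1]}\max_aU_h.$$

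2. *Play and record.* Play a maximizer of $U_h$ at every stage. If $h<H$ and $U_h\ge0$ at the played action, add the transition to the current block of its cell. A recorded transition $t$ consists of its weight $\omega_t$, its vector $v_t$ and its successor $y_t$.

3. *Update.* For a block with total weight $m_e=\sum_t\omega_t$, put
$$w^\pm_{t,y}=\omega_t\frac{1\pm v_t(y)}2,\qquad m_y^\pm=\sum_tw^\pm_{t,y},\qquad\hat p_y^\pm=\frac{\sum_tw^\pm_{t,y}\mathbf 1\{y_t=y\}}{m^\pm_y},$$
where $0/0=0$. After the episode, close every block with $m_e\ge M_e$. In its cell, set
$$\hat\mu_y=\sum_\pm\frac{m^\pm_y}{m_e}\delta_{\hat p^\pm_y},\qquad\kappa_e=\frac{\kappa m_e}{M_e},\qquad\mu_y\leftarrow(1-\kappa_e)\mu_y+\kappa_e\hat\mu_y,$$
and open block $e+1$.

An episode contributes weight at most $H^2/4$. Hence every block has $m_e\le2M_e$, and $\kappa_e\in[\kappa,2\kappa]$ for closed blocks. Each $\mu_y$ has at most $2e+1$ atoms, so $z$ and $\beta$ are computed by sorting. Planning has the same cost as in [AE, Algorithm 1].

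**Theorem 1 (Regret of Exo-IQVI).** *Under A2 and A3, with probability at least $1-2\delta$,*
$$\mathrm{Regret}(K)\le\big(\tfrac32+10\kappa\big)\varepsilon WK+\widetilde O\big(\kappa^{-3/2}S\sqrt{H^3K}+\kappa^{-3}S^{3/2}H^2\big).$$
*The hidden factors are polylogarithmic in $S,H,K,1/\delta,1/\kappa$ only.*

**Proof sketch.** The true optimum exceeds the reference optimum by at most $\varepsilon W/2$. The planned value is at least the reference optimum minus $(1+2\kappa)\varepsilon W$. A concave potential shows that the learner collects its planned value on average, up to $O(\kappa\varepsilon W)$ and sampling error. Appendix A contains the proof.

## 5 Lower bounds

The results of this section hold for every algorithm, including those told $\varepsilon$. Within each family, the instances differ only in their kernels. Proofs are in Appendix B.

**A masked reference family.** The first action selects one of many arms. The reference kernel favors a hidden arm, and playing that arm improves its prospects further. Playing any other arm changes the kernel so as to harm that arm and erase all information about the hidden one.

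**Theorem 2 (The constant $3/2$ is necessary).** *Fix $H\ge2$, $K\ge1$, $0<a_{\max}\le\bar X$, $0<\varepsilon\le1/(2\bar X)$ and $\kappa\in(0,\frac14]$. Put $n=\lceil4\kappa^{-2}\ln\lceil K/\kappa\rceil\rceil$. There is a family of finite instances satisfying A1L, A2 and A3, with $S=2n+H$ and $d=n+1$, such that every algorithm has, on some member,*
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac32(1-3\kappa)(1-2\varepsilon\bar X)\,\varepsilon WK.$$
*If $a_{\max}=\bar X$, the factor $1-2\varepsilon\bar X$ can be omitted.*

Here $S$ and $d$ grow only logarithmically in $K$. Consequently, no guarantee of the form $c\,\varepsilon WK+\mathrm{poly}(S,d,H)K^{1-\alpha}$ with $c<3/2$ and $\alpha>0$ can hold on all instances.

**Remark 1 (A known reference kernel).** A learner that knows $P_0$ can play a reference-optimal policy, which has regret at most $\varepsilon WK$ by Lemma 5. The constant $1$ is then optimal (Appendix B.1). The extra half in Theorem 2 is therefore the cost of not knowing $P_0$.

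**Remark 2 (Allowing the learner to idle).** The family of Theorem 2 prescribes the action volumes, whereas a zero action would provide clean samples from $P_0$. For $a_{\max}=\bar X$, Appendix B.2 makes the zero action feasible everywhere and still obtains
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac32\Big(1-3\kappa-\sqrt{2(\varepsilon\bar X)^3K}\Big)\varepsilon WK.$$
Taking $\varepsilon\bar X=K^{-2/5}$ rules out $c\,\varepsilon WK+\widetilde O(\sqrt K)$ with $c<3/2$ in this case too.

**The statistical term.** The next bound is a standard Assouad argument, included to cover the present model.

**Theorem 3.** *Let $H\ge3$, $m,n\ge1$ and $K\ge mn$. There is a family with $P_\varepsilon=P_0$, $S=1+m+2n$ and $d=mn+1$ on which every algorithm has worst-case expected regret at least $(H-2)\sqrt{mnK}/16$.*

This gives $\Omega(H\sqrt{dK})$, and taking $m=n$ gives $\Omega(HS\sqrt K)$.

## 6 Linear mixture near-exogenous learning

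Let $\mathcal P$ be the set of probability kernels of the form in A1L. Give its linear span the norm $\sup_\xi\|P(\cdot\mid\xi)\|_1$. The span has dimension at most $d$, and $\mathcal P$ lies in its unit ball. By the usual volume bound, $\mathcal P$ contains a $1/(HK)$-net $P^1,\dots,P^N$ with $N\le(1+2HK)^d$.

Let $\pi^j$ be a deterministic optimal Markov policy for $P^j$, with value $V^j$. Given a trace $\tau$, replay $\pi^j$ through the known maps $f_h$ and call its stage-$h$ reward $r^j_h(\tau)$. This reward depends only on $\xi_1,\dots,\xi_h$.

**Symmetric replay.** Exponential weights on replayed rewards would control the reward that a fresh draw from the weights earns on the observed trace. The learner, however, earns the reward of the policy that produced the trace, and under action influence these differ. We remove the discrepancy with the function
$$\Gamma_m(r,r')=r+r'-m+(4m-2)(r-m)(r'-m).$$
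For a distribution $q$ on $\{1,\dots,N\}$, define
$$m_h(\tau)=\sum_jq(j)r_h^j(\tau),\qquad T_q^{ij}(\tau)=\sum_{h=1}^H\Gamma_{m_h(\tau)}\big(r^i_h(\tau),r^j_h(\tau)\big).$$

**Algorithm (Exo-SymReplay).** Start with $q_1$ uniform and put $\lambda=\sqrt{8\ln N/K}/(5H)$. In episode $k$:

1. Draw $i_k\sim q_k$, play $\pi_k=\pi^{i_k}$ and observe the trace $\tau_k$.
2. For each $j$, simulate an independent trace $\tilde\tau^j_k$ from $P^j$ and set
$$G_k(j)=V^j+T_{q_k}^{i_kj}(\tau_k)-T_{q_k}^{i_kj}(\tilde\tau^j_k).$$
3. Update $q_{k+1}(j)\propto q_k(j)e^{\lambda G_k(j)}$.

**Theorem 4 (Regret of Exo-SymReplay).** *Under A1L, A2 and A3, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tfrac32\,\varepsilon WK+4H\sqrt{dK\ln(1+2HK)}+8H\sqrt{K\ln(1/\delta)}+H.$$
*In the tabular setting this holds with $d=S^2$.*

**Proof sketch.** By symmetry, the $q_k$-average of the gains has the same expectation as the learner's actual reward, whatever the environment's response. The values of $\Gamma$ lie in an interval of length $2$, so the gain of the correct model has bias at most $\varepsilon W$, up to the net error. The comparator contributes another $\varepsilon W/2$. Appendix C contains the proof.

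**Scope.** Linearity is used only to bound $N$. The theorem holds for any known class containing $P_0$ that has a finite net, with $\ln N$ in place of $d\ln(1+2HK)$.

## 7 Conclusion and limitations

Among guarantees that do not depend on the sizes of the endogenous state and action spaces, the optimal impact term is $\frac32\varepsilon WK$ to first order in $\varepsilon\bar X$. It can be attained together with the optimal statistical rate, up to logarithms, and without knowing $\varepsilon$.

The algorithm of Theorem 4 plans in and samples from a number of models exponential in $d$. The polynomial-time algorithm is tabular, and its statistical term is larger by $\sqrt H$ and by factors depending on $\kappa$. We have not obtained both optimal terms in polynomial time. The lower bounds use large action sets and leave room for better rates on small ones. With a binding per-step cap, we have not determined corrections of relative order $\varepsilon\bar X$.

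## A Proofs for the tabular setting

### A.1 The simulation gap

The following lemma refines [AE, Lemma 7]. It does not require $\Xi$ to be finite.

**Lemma 5.** *Let $P$ be an action-independent kernel with $\sup_\xi\|P(\cdot\mid\xi)-P_0(\cdot\mid\xi)\|_1\le\alpha$, and put $\Delta=\varepsilon W+\alpha H^2/2$. Let $g=\sum_{h=1}^Hg_h$, where $g_h$ is a function of $\xi_{1:h}$ with values in an interval of length $L$. For every admissible $\pi$,*
$$|\mathbb E_{\varepsilon,\pi}\,g-\mathbb E_P\,g|\le L\Delta/2.$$
*In particular, the values of any policy under $P_\varepsilon$ and $P$ differ by at most $\Delta/2$, and $V^\star_\varepsilon\le V^\star_P+\Delta/2$.*

*Proof.* Let $Y_h(\xi_{1:h})$ be the expectation of $g$ when the prefix $\xi_{1:h}$ is continued with $P$. Telescoping gives
$$\mathbb E_{\varepsilon,\pi}g-\mathbb E_Pg=\sum_{h=1}^{H-1}\mathbb E_{\varepsilon,\pi}\big\langle P_\varepsilon(\cdot\mid\xi_h,x_h,a_h)-P(\cdot\mid\xi_h),\ Y_{h+1}(\xi_{1:h},\cdot)\big\rangle.$$
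Only $g_{h+1},\dots,g_H$ depend on the free argument, so $Y_{h+1}(\xi_{1:h},\cdot)$ has span at most $L(H-h)$. The inner product is therefore at most $\frac12(\varepsilon|a_h|+\alpha)L(H-h)$ in absolute value. Sum over $h$ and use (1).

For the last claim, condition on the policy's internal randomness and take $g_h$ to be its replayed stage-$h$ reward. ∎

### A.2 Contaminated estimation

Fix a cell $(\xi,u)$. Write $c=P_0(\cdot\mid\xi)$ and $\rho=\min\{\varepsilon u,2\}$. The successor law $p_t$ of each transition in the cell satisfies $\|p_t-c\|_1\le\rho$.

Let $\mu^e$ denote the measures stored while block $e$ is open. With $I_y(\zeta)=\mathbf 1\{\zeta<c_y\}$, define
$$D(\mu)=\sum_y\int|p-c_y|\,\mu_y(dp)=\sum_y\int_0^1|F_y-I_y|\,d\zeta.$$

**Lemma 6 (Good event).** *With probability at least $1-\delta$, every block of every cell, including the final open block, satisfies*
$$\sum_{y,\pm}m^\pm_y|\hat p^\pm_y-c_y|\le\rho m_e+M_e\sigma_e.\tag{3}$$
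*On this event, $D(\hat\mu)\le\rho+\sigma_e$ for each closed block $e$, and $D(\mu^e)\le\rho+2\sigma_e$ for every $e$.*

*Proof.* Fix a cell, an index $e<K$ and signs $\varsigma\in\{\pm1\}^{2S}$. Blocks with larger indices are empty. If transition $t$ is recorded in this block, put $g_t(y)=\sum_\pm\varsigma_y^\pm w^\pm_{t,y}$. Otherwise put $g_t=0$.

The function $g_t$ is determined before $y_t$ is drawn. Within the block, $|g_t|\le\omega_t$, and $\sum_t\omega_t^2\le\frac H2\cdot2M_e$ on every path. Hoeffding's lemma and the exponential supermartingale give
$$\mathbb P\Big(\sum_t\big[g_t(y_t)-\langle p_t,g_t\rangle\big]>\sqrt{2HM_e\Lambda}\Big)\le e^{-\Lambda}.$$
Take a union bound over the $4^SSJK$ choices and maximize over signs. This yields
$$\sum_{y,\pm}\Big|\sum_tw^\pm_{t,y}\big(\mathbf 1\{y_t=y\}-p_t(y)\big)\Big|\le M_e\sigma_e.$$
Replacing $p_t$ by $c$ adds at most $\sum_t\omega_t\|p_t-c\|_1\le\rho m_e$, which proves (3). For a closed block, divide by $m_e\ge M_e$ to bound $D(\hat\mu)$.

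Finally, $D(\mu^0)=1\le2\sigma_0$. The functional $D$ is linear, and $\sigma_e\le(1+\kappa^2)\sigma_{e+1}$. By induction,
$$D(\mu^{e+1})\le\rho+(2-\kappa_e)\sigma_e\le\rho+(2-\kappa)(1+\kappa^2)\sigma_{e+1}\le\rho+2\sigma_{e+1}.\qquad∎$$

We work on this event for the rest of Appendix A.

### A.3 Approximate optimism

**Lemma 7.** *In every cell,*
$$\|z-c\|_1+\beta\le2D(\mu^e)\le2\rho+4\sigma_e.\tag{4}$$
*Consequently, in every episode, $\overline V_1(s_1)\ge V^\star_{P_0}-(1+2\kappa)\varepsilon W$.*

*Proof.* We have $|z_y-c_y|\le\int|\chi(F_y)-I_y|=\int\ell(F_y,I_y)$. For (4) it therefore suffices to prove
$$\ell(F,I)+\ell(F,F)\le2|F-I|\qquad\text{for }I\in\{0,1\}.$$
For $I=0$ this reads $2\chi(F)(1-F)\le F$. If $F\le\frac14$, the left side is zero. Otherwise it is at most $(4F-1)(1-F)=F-(2F-1)^2$. The case $I=1$ follows from $\ell(1-F,1-G)=\ell(F,G)$.

By (4), $\langle z,v\rangle-\beta+4\sigma_e\ge\langle c,v\rangle-2\rho$ for every $v\in[-1,1]^\Xi$. Hence, for every feasible action,
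$$U_h(x,\xi,a)\ge r_h(x,a,\xi)+\big\langle P_0(\cdot\mid\xi),\overline V_{h+1}(f_h(x,a,\cdot),\cdot)\big\rangle-(H-h)\varepsilon u(a).$$
The right side is at most $H-h+1$, so it is also a lower bound on $\overline V_h(x,\xi)$. Take expectations along any admissible policy under $P_0$, sum over $h$, and apply (2). ∎

### A.4 The potential argument

The total forecast error of block $e$ is
$$B_e=\sum_t\omega_t\big(\langle z,v_t\rangle-v_t(y_t)-\beta+4\sigma_e\big).$$

**Lemma 8.** *If a cell receives total weight $m$ over the $K$ episodes, then for an absolute constant $C$,*
$$\sum_eB_e\le10\kappa\rho m+C\ln(2K)\Big(\kappa^{-1}\sqrt{H\Lambda(H^2+m)}+\kappa^{-2}H^2\Big).$$

*Proof.* Since $\omega_tv_t(y)=w^+_{t,y}-w^-_{t,y}$,
$$B_e\le\sum_{y,\pm}m_y^\pm|z_y-\hat p_y^\pm|+m_e(4\sigma_e-\beta).\tag{5}$$
Suppose that blocks $0,\dots,E-1$ are closed after the last update and block $E$ is open.

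*Step 1: the potential.* Put $\Psi(F)=\int_0^F(1-2\chi)$. This function is concave and $1$-Lipschitz, vanishes at $0$ and $1$, and has a $4$-Lipschitz derivative. In particular, $0\le\Psi(F)\le\min\{F,1-F\}$. Let $\Phi_e=\sum_y\int_0^1\Psi(F_y)\,d\zeta$, computed from $\mu^e$. Then $0\le\Phi_e\le D(\mu^e)$.

*Step 2: closed blocks.* Let $G_y$ be the tail function of $\hat\mu_y$. For any $p\in[0,1]$, we have $|z_y-p|\le\int\ell(F_y,\mathbf 1\{\zeta<p\})\,d\zeta$. Since $\ell$ is affine in its second argument, the sum in (5) is at most $m_e\sum_y\int\ell(F_y,G_y)$. Smoothness of $\Psi$ gives
$$\ell(F,G)-\ell(F,F)=\Psi'(F)(G-F)\le\frac{\Psi(F+\kappa_e(G-F))-\Psi(F)}{\kappa_e}+2\kappa_e|G-F|.$$
By Lemma 6, $\sum_y\int|G_y-F_y|\le D(\hat\mu)+D(\mu^e)\le2\rho+3\sigma_e$. Using $m_e/\kappa_e=M_e/\kappa$, $\kappa_e\le2\kappa\le\frac12$ and $m_e\le2M_e$, we obtain
$$B_e\le\frac{M_e}\kappa(\Phi_{e+1}-\Phi_e)+8\kappa\rho m_e+14M_e\sigma_e.$$
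Since $M_e$ increases and $\Phi_e\ge0$, summation by parts gives
$$\sum_{e<E}M_e(\Phi_{e+1}-\Phi_e)\le M_E\Phi_E\le M_E(\rho+2\sigma_E).$$

*Step 3: the open block.* Here $m_E<M_E$. Apply the triangle inequality through $c$ in (5), then use (3), (4) and $\beta\ge0$. This gives $B_E\le M_E(3\rho+9\sigma_E)$.

*Step 4: summation.* Combining the steps,
$$\sum_eB_e\le8\kappa\rho m+\frac2\kappa M_E(\rho+\sigma_E)+14\sum_{e\le E}M_e\sigma_e.$$
The geometric series gives $M_E=H^2+\kappa^2\sum_{e<E}M_e\le H^2+\kappa^2m$. As $\rho\le2$, the terms containing $\rho$ total at most $10\kappa\rho m+4H^2/\kappa$.

The same identity gives $\sum_{e\le E}M_e\le H^2+2m$. With $m\le KH^2/4$ it also gives $E+1=O(\kappa^{-2}\ln(2K))$. Finally, $M_e\sigma_e=\sqrt{2H\Lambda M_e}+H^2$, and Cauchy–Schwarz bounds the remaining terms as claimed. ∎

### A.5 The regret recursion and proof of Theorem 1

Let $R_k$ be the total reward collected in episode $k$, and let $\overline V_{k,h}$ be the planned values in that episode.

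**Lemma 9.** $\displaystyle\sum_k\big(\overline V_{k,1}(s_1)-R_k\big)\le\sum_{\text{cells}}\sum_eB_e.$

*Proof.* The left side is the sum of $\overline V_{k,h}(s_h)-r_h-\overline V_{k,h+1}(s_{h+1})$ over all steps. At a recorded step, $\overline V_{k,h}(s_h)\le U_h$, so the term is at most the corresponding summand of $B_e$. At an unrecorded step with $h<H$, $\overline V_{k,h}(s_h)=0$ and the term is nonpositive. At $h=H$ it is zero. ∎

*Proof of Theorem 1.* Write
$$\mathrm{Regret}(K)=\sum_k\big(V^\star_\varepsilon-\overline V_{k,1}(s_1)\big)+\sum_k\big(\overline V_{k,1}(s_1)-R_k\big)+\sum_k\big(R_k-V_\varepsilon^{\pi_k}\big).$$
By Lemmas 5 and 7, the first sum is at most $(\frac32+2\kappa)\varepsilon WK$.

For the second sum, apply Lemmas 8 and 9. By (2), $\sum_{\text{cells}}\rho m\le\frac12(1+2\kappa)\varepsilon WK$, so the impact contribution is at most $7.5\kappa\varepsilon WK$. There are $SJ$ cells and $\sum_{\text{cells}}m\le KH^2$. Hence
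$$\sum_{\text{cells}}\sqrt{H^2+m}\le SJH+H\sqrt{SJK}.$$
Since $\Lambda=\widetilde O(S)$ and $J=\widetilde O(1/\kappa)$, the other contributions total $\widetilde O(\kappa^{-3/2}S\sqrt{H^3K}+\kappa^{-3}S^{3/2}H^2)$.

By the Azuma–Hoeffding inequality, the third sum is at most $H\sqrt{K\ln(1/\delta)/2}$ with probability at least $1-\delta$. A union bound with Lemma 6 completes the proof. ∎

## B Proofs for the lower bounds

### B.1 Proof of Theorem 2

*Step 1: a code.* Put $A=\lceil K/\kappa\rceil$. Two independent uniform vectors in $\{\pm1\}^n$ have inner product above $\kappa n$ with probability at most $e^{-\kappa^2n/2}\le A^{-2}$. By a union bound, there are $b^1,\dots,b^A\in\{\pm1\}^n$ with $\langle b^i,b^j\rangle\le\kappa n$ for $i\ne j$. Let $\mathcal Y=\{1,\dots,n\}\times\{\pm1\}$ and write $b^i(l,s)=s\,b^i_l$. Each $b^i$ sums to zero over $\mathcal Y$.

*Step 2: the known structure.* The exogenous states are $o_1,\dots,o_H$ and the elements of $\mathcal Y$. Episodes start at $o_1$. The state $o_H$ and all states in $\mathcal Y$ are absorbing. For $h<H$, put
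$$\bar a_h=\min\{ha_{\max},\bar X\}-\min\{(h-1)a_{\max},\bar X\},$$
and let $\bar a_H=0$. Then $\sum_h\bar a_h\le\bar X$ and $\sum_h(H-h)\bar a_h=W$.

At stage $1$ the feasible actions are $A$ distinct numbers in $[\bar a_1/(1+\kappa),\bar a_1]$, called arms. The endogenous state remembers the selected arm $i$. At stage $h\ge2$ the only feasible action is $\bar a_h$. The reward is $1$ when $\xi\in\mathcal Y$ and $b^i(\xi)=1$, and $0$ otherwise.

*Step 3: the kernels.* An instance is indexed by a hidden arm $\star$. Put $\gamma=\varepsilon/(1+\kappa)^2$. From $o_h$, $h<H$, the chain moves to $y\in\mathcal Y$ with probability
$$\frac{\gamma\bar a_h}{2n}\big(2+g(y)\big),\qquad g=\begin{cases}b^\star&\text{under }P_0,\\2b^\star&\text{under }P_\varepsilon\text{ with arm }\star,\\-b^i&\text{under }P_\varepsilon\text{ with arm }i\ne\star.\end{cases}\tag{6}$$
These probabilities are nonnegative and total $2\gamma\bar a_h\le1$. The remaining mass goes to $o_{h+1}$. On all other triples $(\xi,x,a)$, set $P_\varepsilon=P_0$.

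For arm $\star$, the $\ell_1$ distance to $P_0$ is $\gamma\bar a_h$. For $i\ne\star$, the identity $|s+s'|=1+ss'$ for signs shows that the distance is
$$\gamma\bar a_h\big(1+\langle b^i,b^\star\rangle/n\big)\le\frac{\varepsilon\bar a_h}{1+\kappa}\le\varepsilon|a_h|.$$
Thus A2 holds. The kernel $P_0$ is affine in $b^\star$, so A1L holds with $d=n+1$.

*Step 4: the loss from a wrong arm.* From $o_h$, the probability of entering a rewarded state is $2\gamma\bar a_h$ for arm $\star$ and $\gamma\bar a_h/2$ for any other arm. Such an entry earns $H-h$.

Every arm reaches $o_h$ with the same probability, $\prod_{j<h}(1-2\gamma\bar a_j)\ge1-2\varepsilon\bar X$. A wrong arm therefore loses at least $\frac32\gamma W(1-2\varepsilon\bar X)$. If $a_{\max}=\bar X$, only $h=1$ contributes and the loss is exactly $\frac32\gamma W$.

*Step 5: the hidden arm is rarely found.* Consider the auxiliary environment that uses $g=-b^i$ for every arm $i$. Instance $\star$ can be coupled with it until arm $\star$ is first selected. At most $K$ distinct arms are selected in the auxiliary environment. For uniformly random $\star$, the probability of ever selecting $\star$ is therefore at most $K/A\le\kappa$.

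On some instance, the expected number of episodes with a wrong arm is thus at least $(1-\kappa)K$. The theorem follows from $(1-\kappa)\gamma\ge(1-3\kappa)\varepsilon$. ∎

For Remark 1, replace the first two cases of (6) by $g=0$ and $g=b^\star$. Then $P_0$ is the same in every instance, and A2 still holds. Steps 4 and 5 give the same bound with $1$ in place of $\frac32$.

### B.2 Allowing the zero action

Let $a_{\max}=\bar X$ and $\eta=\gamma\bar X\le\frac12$. Change the transition from $o_1$ to $(1+\eta g(y))/(2n)$, with $g$ as in (6). The distances in Step 3 are unchanged. Add a zero action at stage $1$, under which the kernel is $P_0$ and the episode earns nothing. All later actions are already zero.

Arm $\star$ has value $(H-1)(1+2\eta)/2$, and a wrong arm loses $\frac32\eta(H-1)=\frac32\gamma W$. Idling loses at least this much, and also at least $(H-1)/2$. We may assume that the expected regret is at most $\frac32\gamma WK$ on every instance, since otherwise the claim holds. The expected number of idle episodes is then at most $3\eta K$.

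In the auxiliary environment, let idling produce a uniform element of $\mathcal Y$. Stop both interactions when arm $\star$ is first selected. Only idle episodes contribute to the KL divergence of instance $\star$ from the auxiliary environment. Each contributes at most the corresponding $\chi^2$ divergence, which is $\eta^2$. The total is at most $3\eta^3K$.

By Pinsker's inequality and averaging over $\star$, the hidden arm is selected with probability at most $\kappa+\sqrt{2\eta^3K}$ on some instance. Since $(1-2\kappa)\varepsilon\le\gamma\le\varepsilon$, the bound in Remark 2 follows. ∎

### B.3 Proof of Theorem 3

Let $\theta\in\{\pm1\}^{m\times n}$ and $\gamma=\frac14\sqrt{mn/K}$. The initial exogenous state moves uniformly to one of $m$ contexts. Context $l$ moves to the absorbing state $(j,s)\in\{1,\dots,n\}\times\{\pm1\}$ with probability $(1+\gamma s\theta_{lj})/(2n)$. This kernel is affine in $\theta$.

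At stage $2$ the learner selects $b\in\{\pm1\}^n$, encoded as an action in $(0,a_{\max}]$ and stored in $x$. All other actions are zero. The only rewards are $\mathbf 1\{b_j=s\}$ at stages $3,\dots,H$. Each pair $(l,j)$ at which the policy chooses $b_j\ne\theta_{lj}$ costs $(H-2)\gamma/(mn)$ in value.

Flipping one entry of $\theta$ changes the law of $K$ traces by KL divergence
$$\frac K{mn}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2K}{mn}=\frac14.$$
By Pinsker's inequality, the total variation distance is below $\frac12$. Under the uniform prior on $\theta$, each sign is therefore wrong with probability at least $\frac14$ in every episode. The average regret is at least $K(H-2)\gamma/4=(H-2)\sqrt{mnK}/16$. ∎

## C Proofs for the linear mixture setting

### C.1 The symmetric estimator

**Lemma 10.** *For $m,r,r'\in[0,1]$, we have $\Gamma_m(r,r')\in[-\frac12,\frac32]$. Moreover, for every $q$ and every trace,*
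$$T_q^{ij}=T_q^{ji},\qquad\sum_jq(j)\,T^{ij}_q=\sum_hr^i_h.\tag{7}$$

*Proof.* The function $\Gamma_m$ is symmetric and affine in each argument, and $\Gamma_m(r,m)=r$. This proves (7).

Since $\Gamma_{1-m}(1-r,1-r')=1-\Gamma_m(r,r')$, it suffices to prove the upper bound. By affinity and symmetry, we need to check only three corners:
$$\Gamma_m(1,1)=\tfrac32-\tfrac12(2m-1)^2(3-2m)\le\tfrac32,$$
$$\Gamma_m(1,0)=(1-m)(1+2m-4m^2)\le\tfrac54,\qquad\Gamma_m(0,0)=m(4m^2-2m-1)\le1.\qquad∎$$

### C.2 Proof of Theorem 4

Let $\mathbb E_k$ condition on everything before $i_k$ is drawn. Choose $j^\star$ with $P^{j^\star}$ within $1/(HK)$ of $P_0$, and put $\Delta=\varepsilon W+H/(2K)$.

*Step 1: the average gain equals the learner's value.* Write $q=q_k$. The simulated traces are independent of $i_k$, so
$$\mathbb E_k\langle q,G_k\rangle=\sum_jq(j)V^j+\sum_iq(i)\,\mathbb E_{\varepsilon,\pi^i}\Big[\sum_jq(j)T_q^{ij}\Big]-\sum_jq(j)\,\mathbb E_{P^j}\Big[\sum_iq(i)T_q^{ij}\Big].$$
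By (7), the expectation in the second sum is $V_\varepsilon^{\pi^i}$, and the expectation in the third is $V^j$. The first and third sums cancel, leaving
$$\mathbb E_k\langle q_k,G_k\rangle=\mathbb E_kV_\varepsilon^{\pi_k}.\tag{8}$$

*Step 2: the correct model has a large gain.* The stage-$h$ summand of $T_q^{ij^\star}$ depends only on $\xi_{1:h}$. By Lemma 10, it lies in an interval of length $2$. Lemma 5 therefore gives, for every $i$,
$$\mathbb E_{\varepsilon,\pi^i}T_q^{ij^\star}-\mathbb E_{P^{j^\star}}T_q^{ij^\star}\ge-\Delta.$$
The same lemma gives $V^{j^\star}\ge V^\star_\varepsilon-\Delta/2$. Hence
$$\mathbb E_kG_k(j^\star)\ge V^\star_\varepsilon-\tfrac32\Delta.\tag{9}$$

*Step 3: exponential weights.* For any sequence of gains in an interval of length $B$, exponential weights with rate $\sqrt{8\ln N/K}/B$ has regret at most $B\sqrt{K\ln N/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Our gains lie in $[-2H,3H]$. Thus, on every path,
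$$\sum_k\big(G_k(j^\star)-\langle q_k,G_k\rangle\big)\le5H\sqrt{K\ln N/2}.\tag{10}$$

*Step 4: assembly.* Put $Z_k=G_k(j^\star)-\langle q_k,G_k\rangle+V_\varepsilon^{\pi_k}$, which lies in $[-5H,6H]$. By (8) and (9), $\mathbb E_kZ_k\ge V_\varepsilon^\star-\frac32\Delta$. The Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
$$\sum_kZ_k\ge K\big(V^\star_\varepsilon-\tfrac32\Delta\big)-11H\sqrt{K\ln(1/\delta)/2}.$$
Combining this with (10),
$$\mathrm{Regret}(K)\le\tfrac32\varepsilon WK+\tfrac34H+5H\sqrt{K\ln N/2}+11H\sqrt{K\ln(1/\delta)/2}.$$
The theorem follows from $\ln N\le d\ln(1+2HK)$. ∎
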